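# The Price of Learning the Partition in Misspecified Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy class that cannot solve a Markov Decision Process (MDP) can sometimes be repaired by partitioning the state-space and running one option in each class. IHOMP learns such options when the partition is supplied. We determine what can be achieved when it is not. Suppose that $m$ options can be stitched into an optimal policy. The least normalized loss that can be guaranteed with $n$ options from a black-box learner is $(1-(1-\gamma)/m)^n$. A greedy algorithm attains this value with $n$ calls. Beating it takes exponentially many calls, on problems that IHOMP solves in one iteration when given the partition. For explicitly given problems we prove a matching NP-hardness threshold: loss $\varepsilon$ requires multiplying the number of options by $\ln(1/\varepsilon)/(1-\gamma)$, even for state-independent options. When optimal options branch in at most $k$ ways, the multiplier is only logarithmic in the horizon, and we determine it within a factor of two.

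## 1 Introduction

A Reinforcement Learning (RL) problem is *misspecified* when its policy representation contains no adequate policy. Mankowitz, Mann and Mannor (2016) proposed repairing such problems hierarchically. Their meta-algorithm, IHOMP, takes a partition $\mathcal P$ of the state-space into $m$ classes and uses a black-box learner to train one option per class. They show that after enough iterations the stitched policy $\varphi$ satisfies

$$\|V^*-V^\varphi\|_\infty\le \frac{m\,\eta_{\mathcal P}}{(1-\gamma)^2}+\varepsilon, \tag{1}$$

where $\eta_{\mathcal P}$ is the learner's worst error on a class. Since a good partition may be unavailable, they also introduce IHOMP-ROI, which adapts the partition by interrupting options. It finds a good partition in their Two Rooms experiment. Its guarantee, however, is still (1), which promises no gain from the adaptation.

**Can the guarantee compete with the best partition?** One would like to replace $\eta_{\mathcal P}$ by the error of the best partition, using extra options if necessary. We find how many are necessary. With $m$ options, no efficient algorithm can guarantee more than one step's worth of reward, even when a perfect partition earns the maximum reward forever. Recovering a constant fraction of the optimal value takes order $m/(1-\gamma)$ options.

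**Why does the horizon matter?** Consider a domain in which a $1/m$ fraction of the actions work at any moment. An action stops working once it is used, and a random other action takes its place. An agent holding $n$ unrelated actions has about $n/m$ working ones, so it lasts about $n/m$ steps. Yet $m$ options that take turns in the right way can last forever. Each of them lasts at most one step alone, so they can be hidden from a learner that trains one option at a time.

**Proposed Algorithm:** To show that our lower bounds are tight, we give Greedy Option Covering (GOC). It repeatedly trains an option on the states where the existing options first fail.

**Contributions:** **(1)** Theorem 1 bounds the loss of GOC independently of the size of the state-space. **(2)** Theorem 2 shows that no black-box meta-algorithm, including IHOMP-ROI, beats this bound with subexponentially many calls. **(3)** Theorem 3 proves the corresponding NP-hardness threshold for state-independent action distributions, the option class of the Two Rooms experiment. **(4)** Theorems 3 and 4 identify branching among optimal options as the source of the horizon factor.

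## 2 Background

Let $M=\langle S,A,P,R,\gamma\rangle$ be an MDP with finite $A$, rewards in $[0,1]$, discount $\gamma\in[0,1)$ and start distribution $d_0$. If $S$ is infinite, all objects are assumed measurable. We write $H=1/(1-\gamma)$, $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$, with the conventions $\gamma^0=1$ and $\gamma^\infty=0$. The optimal value functions are $V^*$ and $Q^*$. The **loss** of a policy $\varphi$ is

$$\mathcal L(\varphi)=(1-\gamma)\,\mathbb E_{s\sim d_0}\big[V^*(s)-V^\varphi(s)\big]\in[0,1].$$

Since $\|V^*-V^\varphi\|_\infty\ge H\mathcal L(\varphi)$, our lower bounds also apply to the norm in (1).

A **Local-MDP** on $X\subseteq S$ follows $M$ until the agent leaves $X$. It then terminates and pays a prescribed exit value for the state reached, discounted as usual (Mankowitz et al., 2015, 2016). One iteration of IHOMP visits the classes in turn. For each class it evaluates the current stitched policy, uses the result as exit values, and replaces the class's option by the learner's solution of the Local-MDP. The misspecification error $\eta_{\mathcal P}$ is the largest suboptimality of these solutions at any state of their classes.

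## 3 Learning Options without a Partition

We identify an option (Sutton et al., 1999) with its stationary policy, which belongs to a class $\Pi$. A **controller** over a finite set $\Sigma$ of options selects an option at each step and draws an action from it. The selection may be randomized and may depend on the history, so every interruption rule is included.

A **stitched policy** is a controller whose selection is a function of the current state. Thus it is a partition with one option per class. In a finite MDP some stitched policy is optimal among controllers over $\Sigma$, and it can be found by solving the MDP with action set $\Sigma$.

**Definition 1.** For $\eta\ge0$, an option $\pi$ is **good** on the set

$$G_\pi=\Big\{s:\ \sum_a\pi(a|s)Q^*(s,a)\ge V^*(s)-\eta\Big\}.$$

The problem is **$(m,\eta)$-repairable** if the good sets of some $m$ options in $\Pi$ cover $S$.

Suppose a partition with $m$ classes has error at most $\eta$ on the Local-MDPs with exit values $V^*$. Then the problem is $(m,\eta)$-repairable, because those Local-MDPs have optimal value $V^*$ and the local value of $\pi$ is at most $\sum_a\pi(a|s)Q^*(s,a)$. A problem is $(m,0)$-repairable exactly when some stitched policy with at most $m$ options is optimal.

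We allow more general calls to the learner than IHOMP makes. A **query** is a Local-MDP on any set $X$, with a start distribution $\nu$ on $X$. It keeps the transitions of $M$, but may use any rewards in $[0,1]$, any exit values in $[0,H]$ and any discount in $[0,\gamma]$. Let $J(\pi)\in[0,H]$ be the expected value of $\pi$ in the query. A **$\xi$-accurate learner** returns $\pi\in\Pi$ with $J(\pi)\ge\sup_\Pi J-\xi$.

A **meta-algorithm** knows $M$, $d_0$, $m$ and $\eta$, and may use randomness and unlimited computation. It accesses $\Pi$ only through the learner, and returns a controller over some of the options it received.

## 4 Greedy Option Covering (GOC)

GOC (Algorithm 1) maintains a list of options. The policy $\varphi_j$ uses the first of $\sigma_1,\dots,\sigma_j$ that is good at the current state. On the set $U_j$ where none is good, it uses $\sigma_1$. Let $\tau_j$ be the time at which $\varphi_j$ first enters $U_j$ when started from $d_0$. We set $U_0=S$ and $\tau_0=0$.

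> **Algorithm 1: Greedy Option Covering**
>
> **Require:** $M$, $d_0$, tolerance $\eta$, budget $n$
>
> 1. Compute $Q^*$.
> 2. **for** $j=0,\dots,n-1$ **do**
> 3. &emsp; $f_j\leftarrow\mathbb E[\gamma^{\tau_j}]$. If $f_j=0$, **return** $\varphi_j$.
> 4. &emsp; $\nu_j(\cdot)\leftarrow\mathbb E[\gamma^{\tau_j}\,\mathbb I\{s_{\tau_j}\in\cdot\}]/f_j$.
> 5. &emsp; Obtain $\sigma_{j+1}$ from the query with $X=S$, start distribution $\nu_j$, discount $0$ and rewards $\mathbb I\{Q^*(s,a)\ge V^*(s)-\eta\}$.
> 6. **return** $\varphi_n$.

Line 4 weights each failure by how early it occurs. For deterministic options, the query on line 5 has $J(\pi)=\nu_j(G_\pi)$. Hence the new option covers nearly as much of this weight as any option can.

## 5 Analysis of GOC

**Theorem 1.** *Suppose that the problem is $(m,\eta)$-repairable, the options are deterministic, and the learner is $\xi$-accurate with $\xi\le 1/m$. Then GOC makes at most $n$ calls and returns a stitched policy with at most $n$ options such that*

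$$\mathcal L(\varphi)\le\eta+\Big(1-(1-\gamma)\big(\tfrac1m-\xi\big)\Big)^n .$$

All proofs are in the supplementary material. The idea here is that a new option covers about a $1/m$ share of the failures and postpones each by at least one step. It may seem pessimistic to credit the option with only one step. The next theorem shows that no more can be guaranteed.

**Theorem 2 (Black-Box Lower Bound).** *Fix $\gamma\in[0,1)$, $m\ge2$, $n\ge1$, $\xi\in(0,1/4)$ and $\delta\in(0,1)$. There are $c>0$ and arbitrarily large finite MDPs, each with a random class $\Pi$ of deterministic options and a $\xi$-accurate learner, such that:*

*(a) For every outcome of $\Pi$, there is a partition $\mathcal P$ with $m$ classes on which IHOMP, started from options that earn no reward, has $\eta_{\mathcal P}=0$ and returns an optimal policy after one iteration.*

*(b) Every meta-algorithm that makes at most $e^{c|S|}$ calls and returns a controller over at most $n$ options has, with probability at least $1-e^{-c|S|}$,*

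$$\mathcal L(\varphi)\ge\Big(1-\frac{1-\gamma}{m}\Big)^n-\delta .$$

The proof has three parts. First, we plant $m$ options that take turns according to a hidden clock. Second, we show that each planted option is statistically no better than a decoy in any fixed query. Third, we show that decoys wear out as described in the introduction. Hiding a planted solution behind symmetric oracle answers is a standard device, used for example by Mirrokni et al. (2008).

Theorems 1 and 2 match for every $m\ge2$, $n$ and $\gamma$ as $\xi,\delta\to0$. In the lower bound the optimal value is $H$, while Bernoulli's inequality shows that the returned controller has value at most $n/m+\delta H$. With two classes and two options, its value is at most $(3+\gamma)/4+\delta H$.

It follows that $\eta_{\mathcal P}$ in (1) cannot be replaced by the error of the best partition, for IHOMP-ROI or any other meta-algorithm with subexponentially many calls. This remains true whatever coefficient is placed in front of that error.

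The proof of Theorem 1 adapts the greedy analysis of Nemhauser et al. (1978), to which it reduces when $\gamma=0$. Covering arguments were applied to option discovery by Brunskill and Li (2014), for sample complexity across tasks, and by Jinnai et al. (2019), for planning time. Those objectives differ from ours, which is the value attainable using only the selected options.

## 6 Learning Partitions in Polynomial Time

Theorem 2 relies on a class that is hidden from the algorithm. We now consider **explicit** problems, given as a finite MDP and a finite list $\Pi$ of possibly stochastic options, with rational data. Here line 5 of GOC can be replaced by maximizing $\nu_j(G_\pi)$ over the list. Theorem 1 then holds with $\xi=0$, and GOC runs in polynomial time.

What can be achieved depends on one more parameter.

**Definition 2.** A problem has **branching** at most $k$ if, at every state, the good options induce at most $k$ distinct next-state distributions.

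For deterministic options the branching is at most $|A|$. It is $1$ if $\eta=0$ and optimal actions are unique. Define

$$\Phi(x)=\frac{1}{\gamma+(1-\gamma)e^{x}} .$$

**Theorem 3 (Hardness).** *Fix a rational $\gamma\in[0,1)$, an integer $k\ge1$, $\lambda\ge1$ and $\delta>0$. Let $\Pi$ consist of the options that always play one fixed action. Given a finite MDP, $d_0$ and an integer $m$, it is NP-hard to distinguish the following cases.*

- *Yes: the problem is $(m,0)$-repairable, has branching at most $k$, and $\mathbb E_{d_0}V^*=H$.*
- *No: every controller over at most $\lambda m$ state-independent action distributions satisfies*

$$\mathbb E_{d_0}V^\varphi\le H\big(1-\Phi(\lambda/k)^k+\delta\big).$$

The proof first builds $k$ families of action sets. In a Yes instance, $m$ actions meet every set in at least one family. In a No instance, any $\lambda m$ actions miss a random set from each family with probability at least about $e^{-\lambda/k}$. The MDP offers one set from each family and resamples the set that the agent uses. A set that the agent cannot use stays in place, so the agent is eventually left with nothing.

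**Theorem 4 (Bounded Branching).** *Fix $\gamma$, integers $k,j\ge1$, $\lambda\ge1$ and $\delta>0$. On explicit $(m,\eta)$-repairable problems with branching at most $k$, a randomized polynomial-time algorithm returns a stitched policy with at most $\lambda m$ options and*

$$\mathbb E\,\mathcal L(\varphi)\le\eta+\Phi\Big(\frac{\lambda}{k+j-1}\Big)^{j}+\delta .$$

The algorithm is randomized rounding of a covering linear program (Raghavan and Thompson, 1987). The difficulty is that the trajectory depends on the sampled options, so the MDP can steer toward states they fail to cover. We control this with a switching rule that reveals little about the sample.

For $\varepsilon\in(0,1/e]$, let $\lambda^*_k$ be the infimum of those $\lambda\ge1$ for which a randomized polynomial-time algorithm achieves expected loss at most $\varepsilon$ with $\lambda m$ options on all explicit $(m,0)$-repairable problems with branching at most $k$. Define $\lambda^*_\infty$ in the same way with no restriction on branching.

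**Corollary 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, let $\gamma$ be rational, and put $\psi_j=\ln\big(1+H(\varepsilon^{-1/j}-1)\big)$. Then*

$$\lambda^*_\infty=H\ln(1/\varepsilon),\qquad k\psi_k\le\lambda^*_k\le\inf_{j\ge1}\,(k+j-1)\psi_j\le(2k-1)\psi_k .$$

Taking $j=1$ gives the first two rows of the following table.

| Branching | Options needed per class of the best partition |
|---|---|
| $k=1$ | $\ln(1+H(1/\varepsilon-1))$ |
| fixed $k$ and $\varepsilon$, with $H\to\infty$ | $k\ln H+O(1)$ |
| unrestricted | $H\ln(1/\varepsilon)$ |

The closest earlier result is the $1-1/e$ threshold for maximum coverage (Feige, 1998), which is the case $\gamma=0$, $\lambda=1$ of Theorem 3. Drawing a fresh element of a coverage instance at each step leads to the first row of the table, which is only logarithmic in $H$. The other rows require dynamics that react to the agent's choices.

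Theorem 3 may also resemble the concave coverage threshold of Barman et al. (2021). When covering an element $j$ times is worth $(1-\gamma^j)/(1-\gamma)$, their threshold is $(1-e^{-(1-\gamma)})/(1-\gamma)$, which tends to $1$ as $\gamma\to1$. Our threshold for $\lambda=1$ and unrestricted branching is $1-e^{-(1-\gamma)}$, which tends to $0$. The difference is that a good set of options can be reused indefinitely.

NP-hardness is also known for minimum state aggregation (Even-Dar and Mansour, 2003) and for mixing given policies (Banijamali et al., 2018). Those results do not address how many options a repair needs.

## 7 Discussion

We measured how much IHOMP gains from being given its partition. In the worst case, losing the partition multiplies the number of options needed for loss $\varepsilon$ by about $\ln(1/\varepsilon)/(1-\gamma)$, and no interruption rule avoids this. Guarantees for partition learning therefore need additional structure. Bounded branching is one such structure, and it reduces the dependence on the horizon exponentially.

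The results have three limitations. Our algorithms use $Q^*$, so they establish tightness for planning and say nothing about sample complexity. Theorem 3 needs $m$ and $|A|$ to grow, since exhaustive search is polynomial otherwise; Theorem 2 covers fixed $m$. Finally, for $1<k<\infty$ and fixed $\gamma$ and $\varepsilon$, a factor of at most $2-1/k$ remains open.

---

# Supplementary Material

## A Proof of Theorem 1

**Lemma 1.** *Suppose a controller selects only good options at times $t<\tau$, where the event $\{t<\tau\}$ is determined before $a_t$ is drawn. Then $\mathcal L\le\eta+\mathbb E\gamma^\tau$.*

*Proof.* Telescoping gives

$$\mathbb EV^*(s_0)-\mathbb E\sum_{t<\tau}\gamma^tR(s_t,a_t)=\mathbb E\sum_{t<\tau}\gamma^t\big(V^*(s_t)-Q^*(s_t,a_t)\big)+\mathbb E\big[\gamma^\tau V^*(s_\tau)\big].$$

The right side is at most $H\eta+H\,\mathbb E\gamma^\tau$, and the rewards from time $\tau$ onward are nonnegative. ∎

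*Proof of Theorem 1.* Since $m$ good sets cover $S$, one of them has $\nu_j$-mass at least $1/m$. Hence $\nu_j(G_{\sigma_{j+1}})\ge1/m-\xi$.

The policies $\varphi_j$ and $\varphi_{j+1}$ agree outside $U_j$, and $U_{j+1}=U_j\setminus G_{\sigma_{j+1}}$. Couple their trajectories up to time $\tau_j$. Then $\tau_{j+1}\ge\tau_j$, and $\tau_{j+1}\ge\tau_j+1$ whenever $s_{\tau_j}\in G_{\sigma_{j+1}}$. Therefore

$$f_{j+1}\le f_j\big(1-(1-\gamma)\,\nu_j(G_{\sigma_{j+1}})\big).$$

Iterate from $f_0=1$ and apply Lemma 1. ∎

## B Proof of Theorem 2

**The MDP.** Let $N\ge n$ be a multiple of $m$, to be chosen later. Let $D$ be large and put $t=\lfloor\delta D/(4n)\rfloor$, so that $t/D\le1/4$. The actions are $[N]\cup\{\bot\}$. The states are an absorbing sink with reward $0$ and all triples $(u,h,Z)$. Here $u\in[D]$ is a *copy*, $h\in\mathbb Z_m$ is a clock, and $Z\subset[N]$ has size $N/m$.

At $(u,h,Z)$, an action $a\in Z$ earns $1$ and leads to

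$$\big(u,\ h+1,\ (Z\setminus\{a\})\cup\{a'\}\big),\qquad a'\text{ uniform in }[N]\setminus Z .$$

Every other action earns $0$ and leads to the sink. The start distribution is uniform on the triples, where $V^*=H$.

**The options.** Every option plays $\bot$ at the sink. Within a copy we use two kinds of behavior.

- *Decoy $a\in[N]$:* play $a$ if $a\in Z$, and $\bot$ otherwise.
- *Phase $(i,f)$*, where $i\in\mathbb Z_m$ and $f$ is a function with $f(Z)\in Z$: play $f(Z)$ if $h=i$, and $\bot$ otherwise.

Under either behavior, an action other than $\bot$ is always followed by $\bot$.

Let $\Pi_0$ contain the idle option, which always plays $\bot$. Let it also contain every option that follows one common decoy in all but at most $t$ copies, and arbitrary phase behaviors in those exceptional copies.

Independently for each copy $u$, draw a uniform offset $o_u\in\mathbb Z_m$ and an independent uniform function $f_u$ with $f_u(Z)\in Z$. For $i\in\mathbb Z_m$, the *planted* option $\sigma_i$ follows phase $(i+o_u,f_u)$ in copy $u$. Set $\Pi=\Pi_0\cup\{\sigma_i:i\in\mathbb Z_m\}$.

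**The learner.** The *default answer* to a query is the maximizer of $J$ over $\Pi_0$, with a fixed rule for ties. The learner returns the default answer if it is within $\xi$ of $\max_\Pi J$. Otherwise it returns a maximizer over $\Pi$. It is therefore always $\xi$-accurate.

**Part 1: IHOMP succeeds with the partition.** Let $\mathcal P_i=\{(u,h,Z):h=i+o_u\}$, and add the sink to $\mathcal P_0$. Start IHOMP from idle options, and give each query the uniform distribution on the triples of its class.

Suppose inductively that each class $\mathcal P_i$ holds either the idle option or $\sigma_i$. A rewarded step always moves from $\mathcal P_i$ to $\mathcal P_{i+1}$, so the current value function is constant on the triples of each class. In the Local-MDP of $\mathcal P_i$, every rewarded action thus has the same value $v\ge1$, and every other action has value $0$.

The option $\sigma_i$ is exactly optimal there, with $J=v$. The other planted options have $J=0$. Every option in $\Pi_0$ has $J\le(1/m+t/D)v\le3v/4$. Since $\xi<1/4$, the learner returns $\sigma_i$. Hence $\eta_{\mathcal P}=0$, and after one iteration the stitched policy earns $1$ at every step from every triple. This proves (a).

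**Part 2: The planted options stay hidden.** Fix a query, independently of the offsets and functions. Let $g(s,a)\in[0,H]$ be the value in this query of playing $a$ at $s$ and $\bot$ thereafter. Every $\pi\in\Pi$ satisfies

$$J(\pi)=\sum_s\nu(s)\,g(s,\pi(s)).$$

At a fixed triple $s=(u,h,Z)$, the random action $\sigma_i(s)$ equals each $a\in Z$ with probability $1/N$, and equals $\bot$ otherwise. The action of a uniformly random decoy has the same law.

Write $\nu(u)$ for the mass of copy $u$. Call the copy *heavy* if $\nu(u)>1/t$, and *light* otherwise. There are at most $t$ heavy copies.

The contribution of the light copies to $J(\sigma_i)$ is a sum of independent terms with values in $[0,H\nu(u)]$. Its mean is the average contribution of a decoy on those copies, and so is at most the contribution of the best decoy. The squared ranges sum to at most $H^2/t$. By Hoeffding's inequality, the sum exceeds its mean by more than $\xi$ with probability at most $\exp(-2\xi^2t/H^2)$.

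Outside this event, consider the option that follows the best decoy on the light copies and agrees with $\sigma_i$ on the heavy ones. It belongs to $\Pi_0$ and has value at least $J(\sigma_i)-\xi$. A union bound over $i$ shows that the learner gives the default answer except with probability $m\exp(-2\xi^2t/H^2)$.

Now fix the meta-algorithm's random bits, and consider the first $Q$ queries it makes if it receives only default answers. These queries do not depend on the planted options. Thus the real run receives only default answers, except with probability

$$Qm\exp(-2\xi^2t/H^2).$$

Once $N$ is fixed, both $t$ and $|S|$ are $\Theta(D)$. For a small enough $c>0$ and all large $D$, this probability is at most $e^{-c|S|}$ whenever $Q\le e^{c|S|}$.

**Part 3: Decoys wear out.** Consider any controller over at most $n$ options from $\Pi_0$. With probability at least $1-nt/D\ge1-\delta/4$, the starting copy is exceptional for none of them. In that case the controller can play only $\bot$ and actions from a fixed set $T\subseteq[N]$. Enlarge $T$ so that $|T|=n$.

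Let $Z_0$ be the initial set and $Y=|Z_0\cap T|$. Each rewarded step removes an element of $T$ from $Z$. It inserts an element of $T$ with conditional probability at most $n/(N-N/m)\le2n/N$. Except with probability $2n^2/N$, no such insertion occurs in the first $n$ rewarded steps, and then the controller earns at most $Y$ rewards. Consequently

$$\mathcal L\ge\mathbb E\gamma^Y-2n^2/N-\delta/4 .$$

As $N\to\infty$, the hypergeometric variable $Y$ converges in law to $\mathrm{Bin}(n,1/m)$. Hence $\mathbb E\gamma^Y\to(1-(1-\gamma)/m)^n$. Choosing $N$ large in terms of $m$, $n$ and $\delta$ proves (b). ∎

## C Proof of Theorem 3

A Label Cover instance consists of a biregular bipartite graph with sides $U$ and $B$, alphabets $\Omega_U$ and $\Omega_B$, and a map $f_{ub}:\Omega_U\to\Omega_B$ for each edge. A labeling satisfies the edge $ub$ if $f_{ub}$ sends the label of $u$ to the label of $b$. We may assume $|U|\ge2$. We use the following result (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity).

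> For every $\zeta>0$ there are constant-size alphabets for which it is NP-hard to distinguish instances where some labeling satisfies every edge (Yes) from instances where no labeling satisfies more than a $\zeta$ fraction of the edges (No).

### C.1 Balanced families of action sets

**Lemma 2.** *Fix $k\ge1$, $\lambda\ge1$ and $\beta>0$, and put $p=e^{-\lambda/k}$. For small enough $\zeta$, a Label Cover instance can be converted in polynomial time into a set $A$, an integer $m$, a set of contexts $x$, and explicit distributions $\mathcal D_{x,1},\dots,\mathcal D_{x,k}$ on subsets of $A$, with the following properties. Expectations over $x$ are uniform.*

*(a) For all $i$ and $a$, the probability $\Pr_{X\sim\mathcal D_{x,i}}(a\in X)$ is at most $\beta$ for every $x$, and its average over $x$ is at most $1/m$.*

*(b) In the Yes case, there is $T^*\subseteq A$ of size $m$ such that, for every $x$, there is an $i$ for which every set in the support of $\mathcal D_{x,i}$ meets $T^*$.*

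*(c) In the No case, for every $T\subseteq A$ with $|T|\le\lambda m$ and every $i$,*

$$\mathbb E_x\Big(\Pr_{X\sim\mathcal D_{x,i}}(X\cap T\ne\emptyset)-(1-p)\Big)_+\le\beta .$$

The random map $g$ below is Feige's (1998) partition gadget. Padding a vertex with dummy vertices follows Feige and Kilian (1994) and Moshkovitz (2014). Here the padding stops $T$ from concentrating on a few contexts, which matters because $\Phi(\lambda/k)^k$ need not be convex in $\lambda$.

*Proof.* We use integer parameters $r\ge2$, $C$ and $d$. Put $m=|U|^d$ and $A=U^d\times\Omega_U^d$. We call $w$ the *tuple* of the action $(w,\alpha)$.

A *probe* at $b\in B$ is a random pair $y=(w,j)$. The slot $j$ is uniform in $[d]$, the vertex $w_j$ is a uniform neighbor of $b$, and the other coordinates of $w$ are independent and uniform in $U$. The probe *reads* the label $f_{w_jb}(\alpha_j)$ from each action $(w,\alpha)$. It reads nothing from actions with other tuples. By biregularity, $w$ is uniform in $U^d$ when $b$ is uniform.

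A context is a pair $x=(b,h)$ with $b\in B$ and $h:\Omega_B\to[k]$. To sample $X\sim\mathcal D_{x,i}$, draw independent probes $y_1,\dots,y_r$ at $b$ and an independent uniform map $g:\Omega_B\to[r]$. Include an action in $X$ if some probe $y_z$ reads from it a label $\ell$ with $h(\ell)=i$ and $g(\ell)=z$. For constant parameters there are polynomially many contexts and outcomes.

*Property (a).* By a union bound over $z$, the probability that $(w,\alpha)\in X$ is at most the probability that a single probe at $b$ has tuple $w$. This is at most $|U|^{1-d}\le2^{1-d}$, and its average over $b$ is $1/m$.

*Property (b).* Take a labeling that satisfies every edge. Let $T^*$ contain, for each tuple, the action listing the labels of its coordinates. Given $x=(b,h)$, let $\ell$ be the label of $b$ and put $i=h(\ell)$. Every probe at $b$ reads $\ell$ from an action in $T^*$. The action read by $y_{g(\ell)}$ belongs to $X$.

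*Property (c).* Call a tuple *heavy* if more than $C$ actions in $T$ have that tuple. At most a $\lambda/C$ fraction of tuples are heavy. Remove their actions from $T$ to obtain $T'$. Let $n(w)\le C$ count the actions in $T'$ with tuple $w$. Its uniform average $\bar n$ is at most $\lambda$.

Let $\Lambda(y)$ be the set of labels that the probe $y$ reads from $T'$. For a random probe $y=(w,j)$ at $b$, define

$$\mu_b(\ell)=\Pr(\ell\in\Lambda(y)),\qquad F(b)=\mathbb E\,n(w).$$

Then $\sum_\ell\mu_b(\ell)\le F(b)\le C$.

We first show that $F$ is nearly constant. Let $n_j(u)=\mathbb E[n(w)\mid w_j=u]$ for uniform $w$. The functions $n_j(w_j)-\bar n$ are the projections of $n-\bar n$ onto mutually orthogonal subspaces. Hence $\sum_j\operatorname{Var}n_j\le\operatorname{Var}n\le C^2$. Since $F(b)$ is the average of $n_j(u)$ over slots $j$ and neighbors $u$ of $b$, Jensen's inequality gives

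$$\mathbb E_b\big(F(b)-\bar n\big)^2\le C^2/d. \tag{2}$$

Next we use the No assumption. Give each $b$ a label maximizing $\mu_b$. To label $u$, draw a uniform slot $j$ and a uniform tuple $w$ subject to $w_j=u$. Select at most one action $(w,\alpha)\in T'$, each with probability $1/C$, and give $u$ the label $\alpha_j$. If none is selected, use any label. The expected fraction of satisfied edges is at least $\mathbb E_b\max_\ell\mu_b(\ell)/C$, and it is at most $\zeta$. Therefore

$$\mathbb E_b\sum_\ell\mu_b(\ell)^2\le C^2\zeta. \tag{3}$$

Fix $i$ and let $v_x=\sum_{\ell:\,h(\ell)=i}\mu_b(\ell)$. Given $b$, this has mean at most $F(b)/k$ and variance at most $\sum_\ell\mu_b(\ell)^2$. By (2) and (3),

$$\mathbb E_x(v_x-\lambda/k)_+\le C\sqrt\zeta+C/\sqrt d. \tag{4}$$

Call the probes $y_1,\dots,y_r$ *bad* if one has a heavy tuple or two of the sets $\Lambda(y_z)$ intersect. Write $\mathrm{bad}(b)$ for the probability of this event. By (3),

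$$\mathbb E_b\,\mathrm{bad}(b)\le r\lambda/C+r^2C^2\zeta .$$

Let $K=\sum_z|\Lambda(y_z)\cap h^{-1}(i)|$, so that $\mathbb E[K\mid x]=rv_x$. If the probes are not bad, then $X$ misses $T$ with probability exactly $(1-1/r)^K$ over $g$. Jensen's inequality and the bound $(1-1/r)^r\ge e^{-1-1/r}$ now give

$$\Pr(X\cap T=\emptyset\mid x)\ge e^{-(1+1/r)v_x}-\mathrm{bad}(b)\ge p-2(v_x-\lambda/k)_+-\lambda/r-\mathrm{bad}(b).$$

By (4), the quantity in (c) is at most

$$\frac\lambda r+\frac{r\lambda}C+\frac{2C}{\sqrt d}+2C\sqrt\zeta+r^2C^2\zeta .$$

Choose $r$, $C$, $d$ and $\zeta$, in that order, so that this sum and $2^{1-d}$ are both at most $\beta$. ∎

### C.2 The MDP

Apply Lemma 2, with $\beta$ to be chosen below. The action set is $A$. The states are an absorbing sink with reward $0$ and all $s=(x,X_1,\dots,X_k)$ with $X_i$ in the support of $\mathcal D_{x,i}$. Initially $x$ is uniform and the sets $X_i\sim\mathcal D_{x,i}$ are independent given $x$.

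The *color* of an action at $s$ is the least $i$ for which it lies in $X_i$. An action of color $i$ earns $1$ and replaces $X_i$ by a fresh sample from $\mathcal D_{x,i}$, leaving the rest of the state unchanged. An action with no color earns $0$ and leads to the sink. Since $k$ is constant, the MDP has polynomial size.

**The Yes case.** By Lemma 2(b), at every non-sink state some action in $T^*$ has a color. Thus $V^*=H$ at these states, and the optimal actions are exactly the colored ones. The problem is $(m,0)$-repairable. The next-state distribution of a colored action depends only on its color, so the branching is at most $k$.

**The No case.** Fix action distributions $q_1,\dots,q_n$ with $n\le\lambda m$, and any controller over them. Define

$$y(X)=\max_jq_j(X),\qquad e_i(x)=\big(\mathbb E_{X\sim\mathcal D_{x,i}}\,y(X)-(1-p)\big)_+ .$$

Form a random set $T$ by drawing one action from each $q_j$. It meets any fixed $X$ with probability at least $y(X)$. Lemma 2(c) and the convexity of $(\cdot)_+$ therefore give $\mathbb E_xe_i(x)\le\beta$.

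Write $\Phi=\Phi(\lambda/k)=p/(1-\gamma+\gamma p)$, and let $\omega(y)=1-y+\gamma\Phi y$. The map $\omega:[0,1]\to[0,1]$ is affine, decreasing and 1-Lipschitz, and $\omega(1-p)=\Phi$. Hence

$$\mathbb E_{X\sim\mathcal D_{x,i}}\,\omega(y(X))\ge\Phi-e_i(x). \tag{5}$$

At a non-sink state define

$$W(s)=\prod_i\omega(y(X_i)),\qquad\Gamma(s)=\sum_j\sum_{i<i'}q_j(X_i)\,q_j(X_{i'}).$$

At the sink set $W=1$ and $\Gamma=0$. We claim that whichever option is selected at $s$, the reward $R$ and next state $s'$ satisfy

$$\mathbb E\big[(1-\gamma)(1-R)+\gamma W(s')\big]\ge W(s)-k\sqrt{\Gamma(s)}-\sum_ie_i(x), \tag{6}$$

where $x$ is the initial context.

This is immediate at the sink. Elsewhere, let $\theta_i$ be the probability that the selected option plays an action of color $i$, and let $W_i$ be the product defining $W(s)$ with factor $i$ omitted. By (5), the left side of (6) is at least

$$1-\sum_i\theta_i(1-\gamma\Phi W_i)-\sum_ie_i(x).$$

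Let $i^*$ maximize $\theta_i$. Since $\theta_{i^*}\le y(X_{i^*})$ and $W_{i^*}\le1$,

$$1-\theta_{i^*}(1-\gamma\Phi W_{i^*})\ge1-y(X_{i^*})+\gamma\Phi\,y(X_{i^*})\,W_{i^*}\ge W(s).$$

For every other $i$ we have $\theta_i\le\sqrt{\theta_i\theta_{i^*}}\le\sqrt{\Gamma(s)}$. This proves (6).

To bound $\Gamma(s_t)$, draw in advance, given $x$, an infinite sequence of independent samples from each $\mathcal D_{x,i}$, and let the MDP use them in order. At time $t$, each $X_i$ is among the first $t+1$ samples of its sequence. For two fixed samples $X,X'$ from different sequences, conditional independence and Lemma 2(a) give

$$\mathbb E\sum_jq_j(X)\,q_j(X')\le n\beta/m\le\lambda\beta .$$

Summing over all such pairs gives $\mathbb E\,\Gamma(s_t)\le k^2(t+1)^2\lambda\beta$, whatever the controller does.

By (5) and conditional independence, $\mathbb EW(s_0)\ge\Phi^k-k\beta$. Multiply (6) at time $t$ by $\gamma^t$, take expectations, and sum over $t$. The terms in $W$ telescope, and $\sum_t\gamma^t(t+1)=H^2$. We obtain

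$$1-(1-\gamma)\,\mathbb E_{d_0}V^\varphi\ge\Phi^k-k(1+H)\beta-k^2H^2\sqrt{\lambda\beta}.$$

For small enough $\beta$, the right side is at least $\Phi^k-\delta$. ∎

## D Proof of Theorem 4

**The algorithm.** Compute $Q^*$ and the good sets. By linear programming, find weights $x_\pi\ge0$ such that

$$\sum_\pi x_\pi\le m,\qquad\sum_{\pi:\,s\in G_\pi}x_\pi\ge1\quad\text{for every }s .$$

Repairability makes this program feasible. Assign the options disjoint intervals of lengths $\lambda x_\pi$, and place a unit-rate Poisson process on their union. Let $\Sigma$ consist of the options whose intervals contain a point, or of one arbitrary option if there are no points. Return the best stitched policy over $\Sigma$. We first bound its loss and then enforce the budget.

**A comparison controller.** It suffices to analyze one controller over $\Sigma$, which may use the positions of the points as private randomness. Put $a=\lambda/(k+j-1)$. The controller keeps a set $F$ known to contain no points, initially empty. It performs the following *test* repeatedly, until it has recorded $j$ misses.

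At state $s$, group the good options by their next-state distributions. There are at most $k$ groups, and their intervals have total length at least $\lambda$. Since $|F|\le(j-1)a$, some group has length at least $(\lambda-(j-1)a)/k=a$ outside $F$. By a fixed rule depending only on $s$ and $F$, choose such a group and a subset $Y$ of its intervals that has length $a$ and avoids $F$. We take $Y$ to be a finite union of intervals.

- *Hit:* if $Y$ contains a point, run the corresponding option for one step.
- *Miss:* otherwise add $Y$ to $F$. No time passes in the MDP.

Let $\tau$ be the MDP time of the $j$-th miss. After that the controller acts arbitrarily. By Lemma 1, its expected loss is at most $\eta+\mathbb E\gamma^\tau$.

**Each test misses with conditional probability at most $e^{-a}$.** Let the *transcript* consist of the states visited and the test outcomes, but not the options or actions used. It determines all test sets so far, including the next one.

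Options in the same group have the same transition law. So, given the Poisson process, the probability of a transcript is the indicator that its test outcomes are correct, multiplied by a factor that does not depend on the process. Conditioning on the transcript therefore means conditioning on two events: $F$ contains no point, and every earlier hit set contains a point outside $F$.

The process outside $F$ is independent of the first event. Divide the complement of $F$ into the finitely many cells generated by the test sets. Their occupancy indicators are independent. The second event is increasing in these indicators, while the event that the next set $Y$ is empty is decreasing. Harris's inequality (1960) states that, under a product measure on $\{0,1\}^N$, an increasing event and a decreasing event are nonpositively correlated. The conditional miss probability is thus at most the unconditional one, which is $e^{-a}$.

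**The loss.** After $t$ hits and $i$ misses, consider the quantity $\gamma^t\Phi(a)^{j-i}$. A miss multiplies it by $1/\Phi(a)\ge1$, and a hit multiplies it by $\gamma<1$. The conditional expected multiplier is at most

$$e^{-a}/\Phi(a)+(1-e^{-a})\gamma=1 .$$

The quantity is therefore a nonnegative supermartingale. It starts at $\Phi(a)^j$ and equals $\gamma^\tau$ at the $j$-th miss. Hence $\mathbb E\gamma^\tau\le\Phi(a)^j$.

**The budget.** Run the algorithm with a constant $\lambda'<\lambda$ close enough to $\lambda$ that the bound increases by at most $\delta/3$. The number of points is Poisson with mean at most $\lambda'm$. By Chebyshev's inequality, it exceeds $\lambda m$ with probability at most $\lambda'/((\lambda-\lambda')^2m)$. This is at most $\delta/3$ once $m$ exceeds a constant $m_0$. If the budget is exceeded, return one arbitrary option.

For $m\le m_0$, enumerate all sets of at most $m$ options and find one whose good sets cover $S$. Lemma 1 then gives loss at most $\eta$.

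Finally, sampling $\Sigma$ only requires including each option independently with probability $1-e^{-\lambda'x_\pi}$. This can be done in polynomial time to total variation error $\delta/3$. ∎

## E Proof of Corollary 1

The function $\Phi$ is strictly decreasing, and $\Phi(\psi_j)^j=\varepsilon$. Also $(k+j-1)\psi_j\ge j\psi_j\ge\ln(1/\varepsilon)\ge1$. Theorem 4 thus achieves expected loss at most $\varepsilon$ for every $\lambda>(k+j-1)\psi_j$.

Suppose that an algorithm achieves expected loss at most $\varepsilon$ with $1\le\lambda<k\psi_k$. Choose $\delta>0$ such that $\theta=\Phi(\lambda/k)^k-\delta>\varepsilon$. Run the algorithm, within its time and option bounds, on an instance from Theorem 3. Then compute the value of the best stitched policy over the returned options. In the Yes case, Markov's inequality shows that this value exceeds $H(1-\theta)$ with probability at least $1-\varepsilon/\theta>0$. In the No case it never does. Repetition would give $\mathrm{NP}\subseteq\mathrm{BPP}$. Hence $\lambda^*_k\ge k\psi_k$.

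Since $k\psi_k\to H\ln(1/\varepsilon)$ as $k\to\infty$, we get $\lambda^*_\infty\ge H\ln(1/\varepsilon)$. Conversely, let $\lambda>H\ln(1/\varepsilon)$. With $n=\lfloor\lambda m\rfloor$, the explicit version of GOC has loss at most $\exp(-(\lambda-1/m)/H)$. This is below $\varepsilon$ once $m$ exceeds a constant, and smaller $m$ are handled by enumeration. ∎
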